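# Hopfield models with optimally distributed i.i.d. patterns: consistency up to order $N^2/\ln N$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bovier and Gayrard asked whether, by changing the distribution of the patterns, one can keep them as the lowest states of the Hopfield Hamiltonian when their number $M$ is too large for Bernoulli patterns. We find the order of the largest such $M$ for independent patterns with a common law on $\{-1,1\}^N$, which may depend on $N$ and $M$. Fix $\delta\in(0,1)$. Call the patterns consistent if their mutual overlaps are at most $\delta$ in modulus and each pattern has lower energy than every configuration whose overlaps with all patterns are at most $\delta$ in modulus. We construct laws that are consistent with probability tending to one whenever $M\to\infty$ and $M\ln M\le c(\delta)N^2$. Conversely, for any laws, the probability of consistency tends to zero if $M\ln M/N^2\to\infty$.

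**Table of Contents**

1. Introduction
2. Consistency: definition and results
3. A code with few tests
4. The averaged Hamiltonian
5. Fluctuations, ground states and Gibbs measures
6. Bounds for arbitrary laws

## 1. Introduction

The model proposed by Pastur and Figotin [FP] as a spin glass, and by Hopfield [Ho] as a memory, is built from $M$ patterns in $\{-1,1\}^N$ in the hope that they will be its states of lowest energy. For patterns made of independent fair signs, it is well understood when this hope is justified. They are exact local minima up to $M$ of order $N/\ln N$ [McE]. They describe the low temperature Gibbs states if $M=o(N)$ [BGP], and do so up to small errors if $M=\alpha N$ with $\alpha$ small [BG, Ta]. For $\alpha>0$ such errors cannot be avoided [Lu]. The free energy, studied by the replica method in [AGS], has recently been identified at all loads and temperatures [ABCHIM].

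In Section 2.1 of [BG], Bovier and Gayrard regard the patterns as the presumed ground states of a spin glass. They call the resulting mean field model consistent if it really has these ground states. Having noted that this stops at $M=o(N)$ for Bernoulli patterns, they ask whether a different distribution can give consistency for a prescribed larger $M$. We treat this question for independent, identically distributed patterns and the unmodified Hamiltonian.

The closest rigorous work we know is that of Löwe [Lö], where the Hebb rule stores up to $\alpha N$ patterns with Markovian correlations. Capacities of order $N^2/\ln^2N$ are known for sparse patterns, in networks with thresholds or activity constraints [WBL, GHLV]. Exponentially many structured states can be stabilized by designed or optimized couplings [HT, CF]. A network can also learn the source of its patterns, so that unseen samples become attractors. This was found by the replica method for random features in [KLP], and shown for parity check codes and higher order interactions in [LK]. Consistency asks for more than this, since the stored samples must lie below the unseen ones.

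We show that the best possible number of patterns is of order $N^2/\ln N$. The idea of the construction is as follows. The sum of the squared overlaps of a configuration consists of a mean, a fluctuation, and an extra unit if the configuration is a pattern. For Bernoulli patterns the mean is constant and the fluctuation has size $\sqrt M/N$. All $2^N$ configurations compete, and the best fluctuation is of order $\sqrt{M/N}$. We design a law for which the fluctuation keeps its size, while the mean has a steep maximum on polynomially many configurations. The best fluctuation is then of order $\sqrt{M\ln N}/N$. The second half of the paper shows that no law does better.

Our laws depend on $N$ and $M$ and are not translation invariant. We do not decide what a single stationary random field can achieve, and we do not determine the sharp constant.

Section 2 contains the statements. Section 3 constructs a code whose words can be recognized by a linear number of parity tests. Section 4 turns it into a law whose averaged Hamiltonian performs these tests, and Section 5 controls the fluctuations. Section 6, which can be read independently, proves the bound for arbitrary laws.

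## 2. Consistency: definition and results

### 2.1. The model

Write $d(\sigma,\sigma')$ for the Hamming distance on $\{-1,1\}^N$ and $m(\sigma,\sigma')=\frac1N\sum_i\sigma_i\sigma_i'$ for the overlap. The patterns $\xi^1,\dots,\xi^M$ are independent with a common law $P$ on $\{-1,1\}^N$. The vector $m(\sigma)\in\mathbb R^M$ has components $m^\mu(\sigma)=m(\xi^\mu,\sigma)$, and

$$\mathcal E(\sigma)=\|m(\sigma)\|_2^2,\qquad H(\sigma)=-\frac N2\,\mathcal E(\sigma).$$

**Definition 2.1.** Let $0<\delta<1$. The patterns are *$\delta$-consistent* if

- (a) $|m(\xi^\mu,\xi^\nu)|\le\delta$ for all $\mu\ne\nu$;
- (b) every $\sigma$ with $\|m(\sigma)\|_\infty\le\delta$ satisfies $H(\sigma)>\max_\mu H(\xi^\mu)$.

**Remark.** Without (a) one could repeat a single pattern $M$ times. Condition (b) excludes spurious states that lie as low as a pattern. As with Bernoulli patterns, we do not ask that the energies of the patterns be exactly equal.

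### 2.2. Results

The role of the load $\alpha$ is taken over by

$$\kappa=\frac{M\ln M}{N^2}.$$

**Theorem 2.2.** *There are absolute constants $c,C>0$ with the following property. Let $M=M(N)\to\infty$ with $\kappa\le c$, and put $\epsilon=C(\sqrt\kappa+M^{-1/50})$. Then there are laws $P_N$, invariant under $\sigma\mapsto-\sigma$, and numbers $K\ge cM^{1/3}$ such that, with probability tending to one:*

*(i) $|m(\xi^\mu,\xi^\nu)|\le M^{-1/50}$ for all $\mu\neq\nu$;*

*(ii) for all $\mu$ and all $\sigma$,*
$$\mathcal E(\xi^\mu)\ge K+1-\epsilon,\qquad \mathcal E(\sigma)\le K+\|m(\sigma)\|_\infty^2+\epsilon;$$

*(iii) $H(\sigma)\ge H(\xi^\mu)+cK\,d(\sigma,\xi^\mu)$ whenever $d(\sigma,\xi^\mu)\le cN$.*

*In particular, for fixed $\delta$ and $\kappa\le c(1-\delta^2)^2$, the patterns are $\delta$-consistent with probability tending to one.*

For $\kappa\to0$ we obtain consistency in the macroscopic sense of [BG], and an analogue of their Theorem 6.2.

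**Corollary 2.3.** *Let $M\to\infty$ and $\kappa\to0$, and fix $\beta,h>0$. For the laws of Theorem 2.2 the following hold with probability tending to one.*

*(i) Every ground state is one of the $\pm\xi^\mu$, and $\max_\mu H(\xi^\mu)-\min H=o(N)$. Every $\sigma$ with $H(\sigma)\le\max_\mu H(\xi^\mu)$ satisfies $\|m(\sigma)-m(s\xi^\nu)\|_2=o(1)$ for some $\nu$ and some sign $s$.*

*(ii) If also $M\ge N$, the Gibbs measure of $H$ at inverse temperature $\beta$ gives mass $1-o(1)$ to the set $\{\pm\xi^\mu\}$. For all $\mu$ simultaneously, the Gibbs measure of $H-hNm^\mu$ gives mass $1-o(1)$ to $\xi^\mu$.*

The range of $M$ in Theorem 2.2 cannot be extended by more than a constant factor.

**Theorem 2.4.** *For $\delta,p\in(0,1)$ there is $C(\delta,p)<\infty$ such that, for all $N$, $M$ and every law $P$ on $\{-1,1\}^N$,*
$$\mathbb P[\text{the patterns are $\delta$-consistent}]\ge p\quad\Longrightarrow\quad M\ln M\le C(\delta,p)\,N^2 .$$

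**Remark.** The law in Theorem 2.2 is supported on at most $2N^5$ configurations, so a pattern carries $O(\ln N)$ bits. Every configuration in the support is a local minimum of $H$, and the patterns are distinguished by their depth. The results thus concern ground states and equilibrium, and make no claim about retrieval dynamics.

In Sections 3–5, $c$ and $C$ denote positive absolute constants whose values may change.

## 3. A code with few tests

Let $n$ be a large power of $2$, let $F$ be the field with $n$ elements, and put $V=F^5$. The characters of $V$ are $\chi_v(x)=(-1)^{\mathrm{Tr}(\sum_lv_lx_l)}$. We write $\mathrm{Av}_x$ for the uniform average over $V$. Set

$$\Gamma=\{(a,a^3,a^5,a^7,a^9):a\in F\},\qquad \lambda(x)=\frac1n\sum_{\gamma\in\Gamma}\chi_\gamma(x).$$

Weil's bound ([LN], Theorem 5.38) states that $|\sum_a(-1)^{\mathrm{Tr}\,g(a)}|\le(\deg g-1)\sqrt n$ for polynomials $g$ of odd degree. Hence

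$$|\lambda(x)|\le 8/\sqrt n\qquad(x\ne0).\tag{3.1}$$

By Fourier inversion, a sum of $j\ge11$ independent uniform elements of $\Gamma$ satisfies, uniformly in $v\in V$,

$$\mathbb P[\gamma_1+\dots+\gamma_j=v]=n^{-5}\big(1+O(n^{-1/2})\big).\tag{3.2}$$

A *test* on a set $X\subset V$ is a quadruple of distinct points of $X$ with sum zero. A function $f:X\to\{-1,1\}$ *fails* the test if its product over the four points is $-1$. The *affine* functions $v\mapsto\pm\chi_v(x)$ fail no test.

**Proposition 3.1.** *There is an integer $L$ such that, for every large power $n$ of $2$, there are a set $X$ with $\Gamma\subset X\subset V$ and $|X|\le Ln$, and a list of tests on $X$, with these properties:*

*(i) each point belongs to at most $L$ tests;*

*(ii) a function that fails $J$ tests differs from some affine function at no more than $LJ$ points;*

*(iii) $\mathrm{Av}_x\big(\sum_{v\in X}\chi_v(x)\big)^{10}\le Ln^5$.*

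**Remark.** The affine functions on $\Gamma$ form a dual BCH code. Its local testability is known [KL, KS]; see also [KoS] for the connection with linearity testing. Thinning out tests at random is standard as well [GS]. We give a full proof because we need (i) and (iii) at the same time.

**Proof.** *Step 1: relations.* A *relation* for $\gamma\in\Gamma$ is a tuple $(\gamma_1,\dots,\gamma_{21})\in\Gamma^{21}$ with sum $\gamma$. Let $\rho_\gamma$ be the uniform law on these tuples. By (3.2), the joint law of any ten coordinates under $\rho_\gamma$ is pointwise at most twice the uniform law.

Put $p_l=\gamma_1+\dots+\gamma_{2l+1}$, so that $p_0=\gamma_1$ and $p_{10}=\gamma$. We call $p_1,\dots,p_9$ the *inner points*. For $1\le l\le4$, $p_l$ is a sum of $2l+1$ coordinates. For $5\le l\le9$, it is $\gamma$ plus a sum of $20-2l$ coordinates. So the law of an inner point is at most $2r_{\gamma,l}$, where $r_{\gamma,l}$ is a translate of the law of a sum of at least two independent uniform elements of $\Gamma$.

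By (3.1), the nontrivial Fourier coefficients of $r_{\gamma,l}$ have modulus at most $64/n$. The Schwarz inequality and Parseval's identity then give

$$r_{\gamma,l}(Y)\le C\sqrt{|Y|}/n\qquad(Y\subset V).\tag{3.3}$$

Two given inner points coincide with probability at most $2/n$. Indeed, this event prescribes the sum of a nonempty proper set of coordinates and the sum of its complement, and one of these two sets has at most ten elements.

*Step 2: construction.* Put $\varepsilon_0=10^{-6}$, $B=8\varepsilon_0^{-2}$ and $D=4000B/\varepsilon_0$. In $Bn$ successive steps we choose $B$ relations for each $\gamma\in\Gamma$. An element of $\Gamma$ is *full* once it has occurred at least $D$ times as a coordinate. At each step we sample from $\rho_\gamma$ conditioned on two events:

- no coordinate is full;
- the inner points are distinct, lie outside $\Gamma$, and differ from all earlier inner points.

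At most $21Bn/D$ elements are full. By Step 1, the condition fails with $\rho_\gamma$-probability at most $882B/D+o(1)\le\varepsilon_0/2$. Thus, given the past, every event $A$ for the new relation has probability between

$$\rho_\gamma(A)-\varepsilon_0/2\quad\text{and}\quad2\rho_\gamma(A).\tag{3.4}$$

Let $X$ consist of $\Gamma$ and all inner points, so $|X|=(1+9B)n$. Each relation supplies the ten quadruples $(p_{l-1},\gamma_{2l},\gamma_{2l+1},p_l)$, $1\le l\le10$. Each has sum zero and contains an inner point that differs from its other three entries. In characteristic two, all four entries are then distinct, so these quadruples are tests. No point lies in more than $D+B+21$ of them, which gives (i).

*Step 3: soundness on $\Gamma$.* Say that $f:\Gamma\to\{-1,1\}$ *violates* a relation if $f(\gamma)\prod_jf(\gamma_j)=-1$. We claim that, with probability $1-o(1)$, every $f$ at Hamming distance $s$ from the affine functions violates at least $s$ of the chosen relations.

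Suppose first that $1\le s\le\varepsilon_0n$. Multiplication by an affine function does not change the violations, so we may assume that $f=-1$ exactly on a set $S$ of size $s$. Each of the $Bs$ relations chosen for elements of $S$ is violated unless it has a coordinate in $S$. By (3.4), the latter has conditional probability at most $84s/n$. It therefore happens for at least half of them with probability at most

$$2^{Bs}(84s/n)^{Bs/2}\le(s/n)^{Bs/4}\le(s/n)^{2s}.$$

The union over $S$ and $s$ has probability at most $\sum_{1\le s\le\varepsilon_0n}(es/n)^s=o(1)$.

Suppose now that $s>\varepsilon_0n$. Then $\hat f(x)=\frac1n\sum_\gamma f(\gamma)\chi_\gamma(x)$ satisfies $|\hat f(x)|\le1-2\varepsilon_0$ for all $x$. For independent uniform $\gamma_i$,

$$\sum_x\hat f(x)^j=n^5\,\mathbb E\Big[\prod_{i\le j}f(\gamma_i)\,\mathbf 1_{\{\gamma_1+\dots+\gamma_j=0\}}\Big].$$

By (3.2), this is at most $1+o(1)$ for $j=20$. For $j=22$ it equals $1-2\bar p+o(1)$, where $\bar p$ is the average over $\gamma$ of the $\rho_\gamma$-probability of a violation. Hence

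$$1-2\bar p\le(1-2\varepsilon_0)^2+o(1),$$

and so $\bar p\ge\varepsilon_0$. By (3.4), the conditional probabilities of a violation add up to at least $\varepsilon_0Bn/2$. The Azuma–Hoeffding inequality gives at least $\varepsilon_0Bn/4\ge n$ violations, except with probability $e^{-\varepsilon_0^2Bn/8}=e^{-n}$. There are $2^n$ functions, so the claim follows.

Now let $f:X\to\{-1,1\}$ fail $J$ tests. The product over the ten tests of a relation is $f(\gamma)\prod_jf(\gamma_j)$, so at most $J$ relations are violated. By the claim, $f$ agrees on $\Gamma$ with an affine function $g$ outside at most $J$ exceptional points. If a relation has no failed test and no exceptional coordinate, then $f=g$ at its inner points, by induction on $l$. At most $(D+22)J$ relations are not of this kind. This gives (ii).

*Step 4: the tenth moment.* For $1\le l\le9$, let $F_l(x)$ be the sum of $\chi_{p_l}(x)$ over the $Bn$ steps. Then $\mathrm{Av}_xF_l^{10}$ counts the $10$-tuples of steps whose points $p_l$ sum to zero. Given the past, each $p_l$ has law at most $4r_{\gamma,l}$. So the expected count is at most $4^{10}$ times its value for independent points with laws $r_{\gamma,l}$.

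For such independent points and $x\ne0$, $F_l(x)$ is a sum of $Bn$ independent signs whose total mean has modulus at most $64B$. Its tenth moment is at most $Cn^5$. The point $x=0$ contributes $n^{-5}(Bn)^{10}$ to the average. Thus $\mathbb E\,\mathrm{Av}_xF_l^{10}\le Cn^5$.

By (3.1), also $\mathrm{Av}_x(n\lambda)^{10}\le Cn^5$. The inequalities of Minkowski and Markov give (iii) with probability at least $1/2$ if $L$ is large. So some outcome has all three properties. ∎

## 4. The averaged Hamiltonian

The tests involve four variables each, while $H$ has only pair interactions, and these are dictated by the patterns. The link is the symmetric orthogonal $4\times4$ matrix $O$ given by

$$(Oy)_j=\tfrac12(y_1+y_2+y_3+y_4)-y_j .$$

Let $y\in\{-1,1\}^4$. If $y_1y_2y_3y_4=1$, then $Oy\in\{-1,1\}^4$. Otherwise $Oy$ has one entry $\pm2$ and three entries $0$. A parity condition thus becomes a linear relation between two groups of spins.

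Take $X$ and its tests from Proposition 3.1, and let $N\ge20L^2n$. Put

$$W=\lfloor N/|X|\rfloor\ge20L,\qquad R=\lfloor W/(20L)\rfloor\ge W/(40L),$$

and choose $w_v\in\{W,W+1\}$ with $\sum_{v\in X}w_v=N$. Repeat every test $R$ times and call the copies *cells*. A point $v$ then lies in $k_v\le W/20$ cells.

We allot $w_v-k_v$ *plain* sites to each $v$ and four sites to each cell, which makes $N$ sites in all. For $x\in V$ define $\eta^x\in\{-1,1\}^N$ as follows:

- on the plain sites of $v$ it equals $\chi_v(x)$;
- on the sites of a cell $\pi$ it equals $O(\chi_v(x))_{v\in\pi}$.

Let $\mathcal C=\{\pm\eta^x:x\in V\}$. **The law $P$ is that of $s\eta^x$, with $s=\pm1$ and $x\in V$ independent and uniform.**

We collect its elementary properties. With $\chi(x)=(\chi_v(x))_{v\in X}$ we have $\eta^x=U\chi(x)$ for an $N\times|X|$ matrix $U$ whose rows have $\ell^1$-norm at most $2$. Since $O$ is orthogonal,

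$$U^TU=\mathrm{diag}(w_v),\qquad\|U\|^2\le 2N/|X|.\tag{4.1}$$

Consequently $m(\eta^x,\eta^y)=b(x+y)$, where $b(x)=\frac1N\sum_vw_v\chi_v(x)$. The tenth moment of $b$ is a sum of nonnegative terms, one for each $10$-tuple in $X$ with sum zero. Since $w_v/N\le2/n$, Proposition 3.1(iii) and Hölder's inequality give

$$\mathrm{Av}_x\,b^{10}\le Cn^{-5},\qquad \mathrm{Av}_x\,b^4\le Cn^{-2}.\tag{4.2}$$

By (3.1), two distinct affine functions differ on at least $n/3$ points of $\Gamma$. Counting the plain sites of these points,

$$d(\eta,\eta')\ge N/(7L)\qquad\text{for distinct }\eta,\eta'\in\mathcal C.\tag{4.3}$$

Finally we define

$$K=M\,\mathrm{Av}_x\,b^2=\frac M{N^2}\sum_vw_v^2\ \ge\ \frac M{|X|}.\tag{4.4}$$

**Proposition 4.1.** *For every fixed $\sigma\in\{-1,1\}^N$,*
$$\mathbb E\,\mathcal E(\sigma)\le K\Big(1-\frac{d(\sigma,\mathcal C)}{84L^2N}\Big),$$
*with equality if $\sigma\in\mathcal C$.*

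**Proof.** Put $A=U^T\sigma$. Orthogonality of the characters gives $\mathbb E\,\mathcal E(\sigma)=MN^{-2}\sum_vA_v^2$. On $\mathcal C$ we have $|A_v|=w_v$ by (4.1), which proves the equality.

For general $\sigma$, let $f(v)$ be the majority spin on the plain sites of $v$, with ties broken arbitrarily. Let $e_v\le w_v/2$ be the number of minority spins there. For a cell $\pi$ put $t_\pi=O\sigma_\pi$ and $f_\pi=(f(v))_{v\in\pi}$. Call $\pi$ *faulty* if $t_\pi\ne f_\pi$, and let $J$ be the number of faulty cells. Then

$$f(v)A_v=w_v-2e_v-g_v,\qquad g_v=\sum_{\pi\ni v}\big(1-f(v)t_{\pi,v}\big),\qquad|g_v|\le\frac{3W}{20}.$$

It follows that

$$w_v^2-A_v^2=4e_v(w_v-e_v-g_v)+g_v(2w_v-g_v).$$

The first term is at least $We_v$. We sum the second term over $v$ and group the result by cells. Only faulty cells contribute. For a faulty cell, the four numbers $1-f(v)t_{\pi,v}$ have sum at least $2$, and their absolute values have sum at most $8$. The factors $2w_v-g_v$ lie within $W/4$ of $2W$. So each faulty cell contributes at least $4W-2W$, and

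$$\sum_v(w_v^2-A_v^2)\ge W\Big(\sum_ve_v+2J\Big).\tag{4.5}$$

If $f$ fails a test, all $R$ copies of it are faulty, since $Of_\pi\notin\{-1,1\}^4$. By Proposition 3.1(ii), $f$ agrees with some $s\chi(x)$ outside at most $LJ/R$ exceptional points. The configuration $\sigma$ can differ from $s\eta^x$ only at minority sites, in faulty cells, and at the plain sites and cells of exceptional points. Each exceptional point accounts for at most $w_v+3k_v\le2W$ sites. Hence

$$d(\sigma,\mathcal C)\le\sum_ve_v+4J+80L^2J\le42L^2\Big(\sum_ve_v+2J\Big).$$

Combine this with (4.5) and $\sum_vw_v^2\le2WN$. ∎

## 5. Fluctuations, ground states and Gibbs measures

Let $M$ be as in Theorem 2.2. We take for $n$ the largest power of $2$ not exceeding $\min\{N/(20L^2),M^{2/3}\}$. Then

$$\frac{M\ln M}{n^2}\le C\kappa+4M^{-1/3}\ln M.\tag{5.1}$$

If $\kappa$ is below a small absolute constant and $N$ is large, this gives $M^{1/2}\le n\le M^{2/3}$. By (4.4), $K\ge M/|X|\ge M^{1/3}/L$. Write $\xi^\mu=\pm\eta^{x_\mu}$; the signs do not affect $\mathcal E$.

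### 5.1. Energies on the code

**Lemma 5.1.** *With probability tending to one, Theorem 2.2(i) holds and, for all $\eta\in\mathcal C$,*
$$\big|\mathcal E(\eta)-K-\|m(\eta)\|_\infty^2\big|\le C(\sqrt\kappa+M^{-1/50}).$$

**Proof.** We have $\mathcal E(\eta^x)=\sum_\mu b(x+x_\mu)^2$. Put $u=n^{-1/25}\le M^{-1/50}$, and call a term *large* if $|b(x+x_\mu)|>u$. By (4.2), a given term is large with probability at most $Cn^{-23/5}$. The probability that some $x$ has two large terms is therefore at most

$$Cn^5M^2n^{-46/5}\le Cn^{-1/5}.$$

We exclude this event. For $x=x_\mu$ the $\mu$-th term is large, so no other term is. This proves Theorem 2.2(i).

For fixed $x$, the variables $b(x+x_\mu)^2\mathbf 1_{\{|b(x+x_\mu)|\le u\}}$ are independent and bounded by $u^2$. By (4.2), their sum has mean $K-O(n^{-2})$ and variance at most $CM/n^2$. By Bernstein's inequality, it deviates from its mean by at most

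$$C\big(\sqrt{M\ln n}/n+u^2\ln n\big),$$

except with probability $n^{-6}$. We take a union bound over $x\in V$.

A large term, if there is one, equals $\|m(\eta^x)\|_\infty^2$. If there is none, then $\|m(\eta^x)\|_\infty^2\le u^2$. Now (5.1) gives the result. ∎

### 5.2. Energies away from the code

**Lemma 5.2.** *With probability tending to one, for every $\sigma$ and every point $\eta\in\mathcal C$ nearest to $\sigma$,*
$$\mathcal E(\sigma)\le\mathcal E(\eta)-cK\frac{d(\sigma,\eta)}N,\qquad\|m(\sigma)-m(\eta)\|_2^2\le16K\frac{d(\sigma,\eta)}N.$$

**Proof.** Put $T=\sum_\mu\chi(x_\mu)\chi(x_\mu)^T$ and $\Delta=N^{-2}U(T-MI)U^T$. Then $\mathcal E(\sigma)-\mathbb E\,\mathcal E(\sigma)=\sigma^T\Delta\sigma$. Let $\zeta=M^{-1/10}$.

The matrix $T$ has mean $MI$ and is a sum of independent positive semidefinite matrices of dimension $|X|$ and norm $|X|$. For such a sum, the matrix Chernoff bound ([Tr], Theorem 1.1) gives

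$$\mathbb P\big[\|T-MI\|>\zeta M\big]\le2|X|\exp\Big(-\frac{\zeta^2M}{3|X|}\Big)=o(1).$$

Outside this event, (4.1) and (4.4) yield $\|\Delta\|\le2\zeta K/N$ and $\|N^{-2}UTU^T\|\le4K/N$. The latter bound is the second assertion, since $\|\sigma-\eta\|_2^2=4d(\sigma,\eta)$.

Next,

$$(\Delta\eta^x)_i=\frac1N\sum_vU_{iv}\sum_\mu\Big(\chi_v(x_\mu)b(x+x_\mu)-\mathbb E\big[\chi_v(x_\mu)b(x+x_\mu)\big]\Big).$$

Each inner sum has independent terms bounded by $2$ and variance at most $K$. By Bernstein's inequality its modulus exceeds $\zeta K$ with probability at most $2e^{-\zeta^2K/4}$. There are at most $Ln^6$ pairs $(v,x)$. So, with probability tending to one, $\|\Delta\eta\|_\infty\le2\zeta K/N$ for all $\eta\in\mathcal C$.

With $z=\sigma-\eta$ we conclude that

$$|\sigma^T\Delta\sigma-\eta^T\Delta\eta|\le2\|z\|_1\|\Delta\eta\|_\infty+\|\Delta\|\,\|z\|_2^2\le16\zeta K\frac{d(\sigma,\eta)}N.$$

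Since $\zeta\to0$, Proposition 4.1 gives the first assertion. ∎

### 5.3. Conclusion

**Proof of Theorem 2.2.** We work on the events of the two lemmas. Lemma 5.1 gives (i) and the first half of (ii). For the second half, let $\eta\in\mathcal C$ be nearest to $\sigma$, at distance $d$. Since $\|m(\eta)\|_\infty^2\le\|m(\sigma)\|_\infty^2+4d/N$,

$$\mathcal E(\sigma)\le K+\|m(\sigma)\|_\infty^2+\epsilon-(cK-4)\,d/N,$$

and $K\to\infty$. Part (iii) follows from Lemma 5.2, because by (4.3) the nearest point is $\xi^\mu$ when $d(\sigma,\xi^\mu)<N/(14L)$. Finally, (i) and (ii) imply $\delta$-consistency as soon as $M^{-1/50}\le\delta$ and $2\epsilon<1-\delta^2$. ∎

**Proof of Corollary 2.3.** Now $\epsilon\to0$. All patterns have $\mathcal E\ge K+1-\epsilon$, and $\mathcal E\le K+1+\epsilon$ everywhere. By (4.3) and Lemma 5.1,

$$\mathcal E(\eta)\le K+1-c\qquad\text{for }\eta\in\mathcal C\setminus\{\pm\xi^\mu\}.\tag{5.2}$$

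Suppose $\mathcal E(\sigma)\ge K+1-\epsilon$, and let $\eta\in\mathcal C$ be nearest to $\sigma$. By Lemma 5.2 and (5.2), $\eta$ is one of the $\pm\xi^\mu$ and $Kd(\sigma,\eta)/N\le C\epsilon$. Hence $\|m(\sigma)-m(\eta)\|_2^2\le C\epsilon$. If $\sigma$ is a ground state, Lemma 5.2 forces $\sigma=\eta$. This proves (i).

For (ii), assign each configuration to a nearest point of $\mathcal C$. The field changes the energy by at most $2h$ per spin flip. So, with or without the field, the other configurations assigned to $\eta$ have total weight at most

$$(1+e^{-c\beta K})^N-1=o(1)$$

times that of $\eta$. Here we used $K\ge cN^{1/3}$.

It remains to compare the at most $2N^5$ points of $\mathcal C$. Without the field, (5.2) gives a gap of order $N$. With the field, (4.3) shows that every $\eta\ne\xi^\mu$ lies above $\xi^\mu$ by at least $N(2h/(7L)-\epsilon)$. ∎

## 6. Bounds for arbitrary laws

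The function $m(\sigma,\sigma')^2$ is a scalar product in dimension $N^2$. This forces the crosstalk from $M$ patterns to have variance at least of order $M/N^2$. If the crosstalk were Gaussian and independent from one configuration to the next, Theorem 2.4 would follow at once. For an arbitrary law neither property is available, and the next proposition replaces them. Apart from that of Section 2, the notation of this section is its own.

### 6.1. A lower bound on the crosstalk

**Proposition 6.1.** *For $a,\varepsilon\in(0,1)$ there are $C_0$ and $\ell_0$ with the following property. Let $\nu$ be a symmetric, finitely supported law on the unit ball of $\mathbb R^D$, with $\nu(|t|^2\ge a)\ge7/8$. Let $S$ be a sum of $\ell\ge\ell_0$ independent vectors with law $\nu$. If $\ell\ln\ell\ge C_0D$, then with probability at least $1-\varepsilon$,*
$$q(S):=\nu\big(t:|\langle t,S\rangle|\ge2\big)\ \ge\ \tfrac14\,\ell^{-1/6}.$$

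**Remark.** This is a minoration of Sudakov type, and we use the familiar device of replacing a maximum by a free energy. The point is that the free energy has a definite upward drift until many directions $t$ have seen a large value.

**Proof.** Write $S_j=\psi_1+\dots+\psi_j$, so that $S=S_\ell$. Put

$$Q=\mathbb E\,\psi_1\psi_1^T,\qquad h(t)=\langle t,Qt\rangle,\qquad q_0=\ell^{-1/6},\qquad R=64/\varepsilon^2.$$

Throughout, $\ell$ is large in terms of $a$ and $\varepsilon$.

*Step 1: large variances.* Suppose that $\nu(h\ge R/\ell)\ge q_0$. If $h(t)\ge R/\ell$, then $\langle t,S\rangle$ is a sum of i.i.d. centered terms bounded by $1$, with total variance at least $R$. The Berry–Esseen theorem gives $\mathbb P[|\langle t,S\rangle|<2]\le4/\sqrt R=\varepsilon/2$. By Fubini's theorem and Markov's inequality, $q(S)\ge q_0/2$ with probability at least $1-\varepsilon$.

We may therefore assume that $\nu(h\ge R/\ell)<q_0$. Since $h\le1$,

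$$\|Q\|^2\le\mathrm{tr}\,Q^2=\int h\,d\nu\le R/\ell+q_0,\qquad\text{so}\qquad\|Q\|\le2\ell^{-1/12}.\tag{6.1}$$

*Step 2: a stopped free energy.* Let $Q^{-1}$ be the inverse of $Q$ on the span of the support of $\nu$. Then $\int\langle t,Q^{-1}t\rangle\,d\nu\le D$. So the set

$$\mathcal A=\{t\in\operatorname{supp}\nu:\ |t|^2\ge a,\ \ h(t)<R/\ell,\ \ \langle t,Q^{-1}t\rangle\le4D\}$$

has $\nu(\mathcal A)\ge1/2$. Let $\nu'=\nu(\,\cdot\mid\mathcal A)$, and set

$$\Lambda=2+\sqrt{4R/\varepsilon},\qquad\theta=\frac{\ln\ell}{60(\Lambda+1)}.$$

Let $\tau(t)$ be the first $j\le\ell$ with $|\langle t,S_j\rangle|\ge\Lambda$, and $\tau(t)=\infty$ if there is none. Define

$$X_j(t)=\langle t,S_{j\wedge\tau(t)}\rangle,\qquad Z_j=\int e^{\theta X_j}\,d\nu',\qquad d_j=\nu'(\tau\le j).$$

Let $G_j$ be the probability measure $Z_j^{-1}e^{\theta X_j}\nu'$. Since $|X_j|\le\Lambda+1$, its density with respect to $\nu'$ is at most $\ell^{1/30}$. By (6.1), for every $|u|\le1$,

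$$G_j\big(\langle t,u\rangle^2\big)\le2\ell^{1/30}\|Q\|\le\omega:=4\ell^{-1/20}.\tag{6.2}$$

*Step 3: the drift.* Fix $j<\ell$ and condition on $\psi_1,\dots,\psi_j$. Put $y(t)=t\,\mathbf 1_{\{\tau(t)>j\}}$ and $\bar y=G_j(y)$. Then

$$Z_{j+1}/Z_j=G_j\big(e^{\theta\langle y,\psi_{j+1}\rangle}\big).$$

Let $v(u)$ be the variance of $\langle y,u\rangle$ under $G_j$. By (6.2), $|\bar y|\le\sqrt\omega\le a/2$, and $\theta^2v(u)\le\theta^2\omega\le1$ for $|u|\le1$. With $y'$ an independent copy of $y$,

$$G_j\big(e^{\theta\langle y,u\rangle}\big)\,G_j\big(e^{-\theta\langle y,u\rangle}\big)=G_j^{\otimes2}\big(\cosh(\theta\langle y-y',u\rangle)\big)\ge1+\theta^2v(u).$$

Now use the symmetry of $\psi_{j+1}$ and the bound $\ln(1+z)\ge z/2$ on $[0,1]$. They give

$$\mathbb E\Big[\ln\frac{Z_{j+1}}{Z_j}\,\Big|\,\psi_1,\dots,\psi_j\Big]\ge\frac{\theta^2}4\,G_j\big(\langle y-\bar y,Q(y-\bar y)\rangle\big)\ge0.\tag{6.3}$$

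For $t\in\mathcal A$, the Schwarz inequality yields

$$\langle t-\bar y,Q(t-\bar y)\rangle\ge\frac{\langle t-\bar y,t\rangle^2}{\langle t,Q^{-1}t\rangle}\ge\frac{a^2}{16D}.$$

If $d_j<q_0$, then $G_j(\tau\le j)\le\ell^{1/30}q_0\le1/2$. In that case the drift (6.3) is at least $\theta^2a^2/(128D)$.

We sum over $j$, using that $d_j$ is nondecreasing, $Z_0=1$ and $\ln Z_\ell\le\theta(\Lambda+1)$. The result is

$$\mathbb P[d_\ell<q_0]\le\frac{128(\Lambda+1)D}{a^2\theta\ell}\le\frac\varepsilon2,\tag{6.4}$$

provided $C_0$ is large.

*Step 4: few directions return.* For $t\in\mathcal A$, on the event $\tau(t)=j$, Chebyshev's inequality gives

$$\mathbb P\big[|\langle t,S\rangle|<2\,\big|\,\psi_1,\dots,\psi_j\big]\le\frac R{(\Lambda-2)^2}=\frac\varepsilon4.$$

We follow only the first mass $q_0$ of stopped directions. To do so, put

$$w_j=\frac{d_j\wedge q_0-d_{j-1}\wedge q_0}{d_j-d_{j-1}}\in[0,1],$$

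with $0/0=0$ and $w_\infty=0$. The weight $w_j$ depends only on $\psi_1,\dots,\psi_j$, and $\int w_{\tau(t)}\,d\nu'=d_\ell\wedge q_0$. Hence

$$\mathbb E\int w_{\tau(t)}\mathbf 1_{\{|\langle t,S\rangle|<2\}}\,d\nu'\le\frac{\varepsilon q_0}4.$$

This integral exceeds $q_0/2$ with probability at most $\varepsilon/2$. If it does not, and if $d_\ell\ge q_0$, then $\nu'(|\langle t,S\rangle|\ge2)\ge q_0/2$, so $q(S)\ge q_0/4$. Together with (6.4) this proves the proposition. ∎

### 6.2. Proof of Theorem 2.4

The candidates for spurious states are fresh samples from $P$. Call $\sigma$ and $\sigma'$ *close* if $|m(\sigma,\sigma')|>\delta$.

**Lemma 6.2.** *Let $\xi^0,\dots,\xi^M$ be i.i.d. The probability that $\xi^1,\dots,\xi^M$ contain no close pair, while $\xi^0$ is close to one of them, is at most $2/(M+1)$.*

**Proof.** On this event there is a close pair, and the index $0$ belongs to every close pair. At most two indices can have this property, and the indices are exchangeable. ∎

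**Proof of Theorem 2.4.** We may assume that $M$ is large in terms of $\delta$ and $p$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $N$ and $P$.

Let $(\tilde\xi^\mu)$ be an independent copy of the patterns, with function $\tilde{\mathcal E}$. Put $\phi(\sigma)=\sigma\sigma^T/N\in\mathbb R^{N^2}$, so that $\langle\phi(\sigma),\phi(\sigma')\rangle=m(\sigma,\sigma')^2$. The vectors

$$\psi_\mu=\big(\phi(\xi^\mu)-\phi(\tilde\xi^\mu)\big)/\sqrt2$$

are i.i.d. with a symmetric law $\nu$, and $|\psi_\mu|^2=1-m(\xi^\mu,\tilde\xi^\mu)^2\le1$. If two samples are close with probability $p_0$, condition (a) gives $(1-p_0)^{\lfloor M/2\rfloor}\ge p$. So $p_0=o(1)$, and $\nu$ satisfies the hypothesis of Proposition 6.1 with $a=1-\delta^2$.

Let $k=\lfloor M^{1/4}\rfloor$. By Lemma 6.2, the following both hold with probability at least $p^2-4k/M$:

- the two families are $\delta$-consistent;
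- for $i\le k$, neither $\xi^i$ nor $\tilde\xi^i$ is close to a member of the other family.

Then $\mathcal E(\xi^i)>\mathcal E(\tilde\xi^i)$ and $\tilde{\mathcal E}(\tilde\xi^i)>\tilde{\mathcal E}(\xi^i)$. Adding these inequalities gives $\langle\psi_i,\sum_\mu\psi_\mu\rangle>0$. With $S=\sum_{\mu>k}\psi_\mu$ and $B_i=\sum_{j\le k,\,j\ne i}\langle\psi_i,\psi_j\rangle$, this implies

$$1+B_i+\langle\psi_i,S\rangle>0\qquad\text{for all }i\le k.\tag{6.5}$$

We next remove the terms $B_i$. Put $\ell=M-k$ and $r=\lfloor\ell/(k-1)\rfloor$. Given $\psi_i$, the variable $\langle\psi_i,S\rangle$ is a sum of $r$ independent copies $Y_1,\dots,Y_r$ of the symmetric variable $B_i$, plus an independent remainder. Let $s$ be the number of $j$ with $|Y_j|\ge|B_i|$.

We use Erdős's form of the Littlewood–Offord inequality [Er]: a sum with independent fair signs, $s$ of whose coefficients have modulus at least $y>0$, lies in a given open interval of length $2y$ with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$. By exchangeability, $s+1$ stochastically dominates the uniform law on $\{1,\dots,r+1\}$. Conditioning on the moduli and on the remainder, we obtain

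$$\mathbb P\big[|\langle\psi_i,S\rangle|<2|B_i|\big]\le3\,\mathbb E(s+1)^{-1/2}\le\frac6{\sqrt{r+1}}.$$

The union over $i\le k$ has probability $O(M^{-1/8})$. Outside it, (6.5) implies $\langle\psi_i,S\rangle>-2$ for all $i\le k$. Conditioning on $S$ and using the symmetry of $\nu$, we find

$$p^2-o(1)\le\mathbb E\big(1-q(S)/2\big)^k\le\mathbb P\big[q(S)<\tfrac14\ell^{-1/6}\big]+o(1).$$

If $\ell\ln\ell\ge C_0N^2$, this contradicts Proposition 6.1 with $\varepsilon=p^2/2$. Hence $\ell\ln\ell<C_0N^2$, and since $\ell\ge M/2$ the theorem follows. ∎

### 6.3. Two complements

As $\kappa\to0$ and then $\delta\to0$, Theorem 2.2 separates the patterns from the configurations in (b) by a gap in $\mathcal E$ that tends to $1$. This gap is optimal too. Moreover, allowing each pattern to be replaced by a nearby configuration gains at most a logarithmic factor in $M$.

**Proposition 6.3.** *Let $P$ be any law on $\{-1,1\}^N$.*

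*(i) The probability that (a) holds and that $\mathcal E(\sigma)<\min_\mu\mathcal E(\xi^\mu)-1$ for all $\sigma$ with $\|m(\sigma)\|_\infty\le\delta$ is at most $3/(M+1)$.*

*(ii) Let $0<\rho<(1-\delta)/4$ and $M\ge2N^2$. The probability that (a) holds and that some set $\{H\le E\}$ is within Hausdorff distance $\rho N$ of $\{\pm\xi^\mu\}$ tends to zero as $N\to\infty$, uniformly in $P$ and $M$.*

**Proof.** (i) Add a fresh sample $\xi^0$ and put $e_j=\sum_{l=0}^Mm(\xi^j,\xi^l)^2$. Then $\mathcal E(\xi^0)=e_0-1$ and $\mathcal E(\xi^\mu)\le e_\mu$. On the event in question, either $\xi^0$ is close to a pattern or $e_0$ is the strict minimum of $e_0,\dots,e_M$. Apply Lemma 6.2 and exchangeability.

(ii) Let $Y$ be the $\rho N$-neighbourhood of the set $\{H\le E\}$. It contains all patterns, and each of its points is close to a pattern. By Lemma 6.2 and Markov's inequality, the event occurs with $P(Y)>M^{-1/2}$ with probability at most $2M^{-1/2}$.

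Each coupling $\sum_\mu\xi_i^\mu\xi_j^\mu$ takes at most $M+1$ values. So $Y$ belongs to a deterministic family of at most $2^N(M+1)^{N^2/2}$ sets. A fixed set with $P(Y)\le M^{-1/2}$ contains all patterns with probability at most $M^{-M/2}$. Since $N^2/2\le M/4$, a union bound concludes the proof. ∎
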